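\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[a4paper,margin=2.4cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}^{(\beta)}_{\bm{a}}}
\newcommand{\St}{\tilde{\mathcal{S}}_{\mu}}
\newcommand{\T}{\mathcal{T}_{\mu}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An elementary proof of the $S$-transform asymptotics of the rank one multiplicative spherical integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mergny and Potters found that, for every $\beta>0$, the rank one multiplicative spherical integral of a large positive matrix grows at a rate given by a primitive of the logarithm of the $S$-transform. We give a short proof, assuming that the spectral measure converges to a limit other than $\delta_0$ and that the top eigenvalue converges. Two changes of variables and an integration by parts show that, up to explicit factors, the spherical integral is bounded on both sides by the reciprocal of a positive one-dimensional integral. This gives the limit and its derivative at all positive arguments, below and above the phase transition at once. A separate estimate extends the result to a complex neighborhood of the origin.
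\end{abstract}

\section{Introduction}

\subsection{The $S$-transform and its integrated logarithm}

For each $N$, let $\bm{a}=(a_1,\dots,a_N)$ be a vector with positive entries. Our standing assumption is that, as $N\to\infty$,
\begin{equation}\label{hyp}
\mu_N:=\frac1N\sum_{i=1}^N\delta_{a_i}\to\mu\neq\delta_0\quad\text{weakly},
\qquad \max_i a_i\to a_+<\infty .
\end{equation}
The point $a_+$ may be the right edge of $\mu$ or lie beyond it, and the smallest entry may tend to $0$.

The function $\T(t):=\int\frac{x}{t-x}\,\mu(dx)$ is a decreasing bijection from $(a_+,\infty)$ onto $(0,z_c)$, where $z_c:=\lim_{t\downarrow a_+}\T(t)\in(0,\infty]$. The \emph{modified $S$-transform}, which is the reciprocal of Voiculescu's, is
\begin{equation}
\St(z):=\frac{z}{1+z}\,\T^{(-1)}(z).
\end{equation}
It extends analytically to a neighborhood of $0$, with $\St(0)=m_1:=\int x\,\mu(dx)>0$. Let $H$ be the continuous function on $[0,\infty)$ with $H(0)=0$ and
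\begin{equation}\label{defH}
H'(z)=
\begin{cases}
\ln\St(z) & \text{for } 0<z<z_c,\\[2pt]
\ln a_+ +\ln\dfrac{z}{1+z} & \text{for } z\ge z_c .
\end{cases}
\end{equation}

\subsection{Multiplicative spherical integrals and the $S$-transform}

For $\beta=1,2,4$, the \emph{rank one multiplicative spherical integral} is
\begin{equation}\label{defJ}
\J(s):=\int\mathcal{D}\mathbf{G}\,\big[(\mathbf{G}\operatorname{Diag}(\bm{a})\mathbf{G}^*)_{11}\big]^{s},
\end{equation}
where $\mathcal{D}\mathbf{G}$ is the Haar probability measure on the orthogonal, unitary or symplectic group. For other $\beta>0$ it is a specialization of the Heckman--Opdam function, defined in Section~\ref{corners}. We fix $\beta>0$ and write
\[
\theta:=\frac\beta2,\qquad n:=\frac{N\beta}{2},\qquad f_N(z):=\frac1n\ln\J(nz).
\]
In the additive setting, the rank one Harish-Chandra--Itzykson--Zuber (HCIZ) integral is governed by the $R$-transform \cite{MPR,GM}. The multiplicative analogue is due to Mergny and Potters \cite{MP}, and we prove it in the following form.

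\paragraph{Theorem.} \emph{Let $\beta>0$ and assume \eqref{hyp}.}
\begin{itemize}
\item[(i)] \emph{$f_N\to H$ and $f_N'\to H'$ locally uniformly on $(0,\infty)$. In particular, $f_N'(z)\to\ln\St(z)$ for $0<z<z_c$.}
\item[(ii)] \emph{There is a complex disc centered at $0$ on which $\J(nz)$ has no zero for large $N$, and on which $f_N'\to\ln\St$ uniformly.}
\end{itemize}

The derivation in \cite{MP} is a formal saddle point analysis of an inverse Laplace transform, which for general $\beta$ is obtained from a contour integral for Macdonald polynomials. A related limit for $\beta=2$ had appeared in the work of Gorin and Sun \cite{GS}. Husson \cite{Hus} gave a rigorous proof of the convergence of $f_N$ for $\beta=1,2$ and spectra bounded away from $0$ and $\infty$. In rank one, he applies a large deviation principle and Varadhan's lemma to spectra with finitely many values, solves an optimization problem on the simplex case by case, and reaches general spectra by continuity and approximation. His theorem also covers all negative arguments and any fixed rank, which we do not treat. More recently, Collins, Delporte, Nagatsu and Toriumi \cite{CDNT} passed from the HCIZ asymptotics of \cite{GM} to the $S$-transform through a local Laplace principle, for $\beta=2$ and small parameters.

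We start, as Guionnet and Ma\"{\i}da \cite{GM} do, from a Gaussian vector and an exponential change of measure. The usual next step is to tune the change of measure and prove a concentration estimate, and this needs a different treatment beyond $z_c$. Here we \emph{integrate over the parameter} of the change of measure instead. The outcome is the finite $N$ inequality \eqref{sandwich}, which we have not seen elsewhere. Part (i) follows from it without concentration, large deviations, contour integrals or discretization of the spectrum.

Section~\ref{real} proves (i) for the group integrals. Section~\ref{ext} shows that the same proof covers all $\beta>0$, and then deduces (ii), which is not needed for positive $z$. Section~\ref{sym} gives the consequences for symmetric polynomials.

\section{Gamma representation for $\beta=1,2,4$ and asymptotic behavior}\label{real}

\subsection{The spherical integral as a moment}

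Let $g_1,\dots,g_N$ be independent with density $x^{\theta-1}e^{-x}/\Gamma(\theta)$ on $(0,\infty)$, and set
\[
Y:=\sum_i g_i,\qquad D_i:=\frac{g_i}{Y},\qquad Q:=\sum_i a_iD_i,\qquad X:=\sum_i a_ig_i=YQ .
\]
The first row of $\mathbf{G}$ is a normalized Gaussian vector, so the squared moduli of its entries have the law of the Dirichlet vector $(D_i)$. Hence
\begin{equation}\label{dir}
\J(s)=\E\,Q^s .
\end{equation}
The rest of this section uses only \eqref{dir}, and is valid for every $\theta>0$.

The sum $Y$ is a gamma variable of shape $n$, independent of $(D_i)$. Therefore
\begin{equation}\label{radial}
\E X^s=\frac{\Gamma(n+s)}{\Gamma(n)}\,\J(s)\qquad(\re s>-n).
\end{equation}
Dividing $\bm a$ by $\max_i a_i$ subtracts $z\ln\max_i a_i$ from $f_N(z)$ and $z\ln a_+$ from $H(z)$. In proving the theorem we may thus assume that
\[
\max_i a_i=a_+=1 .
\]

\subsection{A two-sided bound at finite $N$}

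For $0\le u<1$, define
\[
c_i:=\frac1{1-a_iu},\qquad P(u):=\prod_i(1-a_iu)^{\theta},\qquad
W(u):=\sum_i(c_i-1)g_i=u\sum_i a_ic_ig_i .
\]
The substitution $g_i\to c_ig_i$ in the gamma densities gives, for any integrable $F$,
\begin{equation}\label{tilt}
P(u)\,\E F(g_1,\dots,g_N)=\E\big[F(c_1g_1,\dots,c_Ng_N)\,e^{-W(u)}\big].
\end{equation}
Let $s>0$. With $F=(uX)^s$ this reads
\begin{equation}\label{key}
u^sP(u)\,\E X^s=\E\big[W(u)^se^{-W(u)}\big].
\end{equation}
For every realization of the $g_i$, the function $W$ increases from $0$ to $\infty$ on $[0,1)$. The substitution $w=W(u)$ in Euler's integral then gives
\begin{equation}\label{euler}
\Gamma(s)=\int_0^1W(u)^se^{-W(u)}\,\frac{uW'(u)}{W(u)}\,\frac{du}{u}.
\end{equation}
The ratio $uW'/W$ is the average of the $c_i$ with weights $a_ic_ig_i$. So it has the deterministic bounds
\[
1\le\frac{uW'(u)}{W(u)}\le1+\sum_i(c_i-1)=1-\frac{uP'(u)}{\theta P(u)} .
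\]
Insert them in \eqref{euler}, take expectations, and use \eqref{key}. All integrands are nonnegative, and with $K(s):=\int_0^1u^{s-1}P(u)\,du$ we get
\[
K(s)\le\frac{\Gamma(s)}{\E X^s}\le K(s)-\frac1\theta\int_0^1u^sP'(u)\,du=\Big(1+\frac s\theta\Big)K(s).
\]
The last step is an integration by parts, using $P(1)=0$. By \eqref{radial}, and with $\mathrm{B}(n,s)=\Gamma(n)\Gamma(s)/\Gamma(n+s)$, we have proved that for all $N\ge1$ and $s>0$,
\begin{equation}\label{sandwich}
\boxed{\ \frac{\theta}{\theta+s}\,\frac{\mathrm{B}(n,s)}{K(s)}\ \le\ \J(s)\ \le\ \frac{\mathrm{B}(n,s)}{K(s)}\ }
\end{equation}

\subsection{The large $N$ limit}

Fix $z>0$ and put $s=nz$. The integral $K(s)$ is controlled by $M_N:=\max_{0\le u\le1}u^sP(u)$. Indeed, as soon as $s\ge1$,
\begin{equation}\label{max}
M_N/s\le K(s)\le M_N^{1-1/s}.
\end{equation}
The first bound holds because $P$ decreases, so that $K(s)\ge v^sP(v)/s$ for every $v\in[0,1]$. The second holds because $P\le1$, so that $u^{s-1}P\le(u^sP)^{1-1/s}$.

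Let $L(u):=\int\ln(1-xu)\,\mu(dx)$, and define $L_N$ in the same way from $\mu_N$. Then
\[
\frac1n\ln M_N=\sup_{0<u<1}\{z\ln u+L_N(u)\}\ \longrightarrow\ \Lambda(z):=\sup_{0<u<1}\{z\ln u+L(u)\}.
\]
To see this, fix $v<1$. On $[0,v]$ we have $L_N\to L$ uniformly, by \eqref{hyp}. Since $L_N$ and $L$ decrease, restricting either supremum to $u\le v$ lowers it by at most $z\ln(1/v)$, and we can let $v\to1$. Now \eqref{sandwich}, \eqref{max} and Stirling's formula give
\begin{equation}\label{var}
\lim_{N\to\infty}f_N(z)=z\ln z-(1+z)\ln(1+z)-\Lambda(z).
\end{equation}

It remains to recognize $H$. Since $u\,\partial_u\big(z\ln u+L(u)\big)=z-\T(1/u)$, the supremum is reached at $u(z)=1/\T^{(-1)}(z)$ if $z<z_c$, and at the endpoint $u(z)=1$ otherwise. This maximizer is continuous in $z$, and the definition of $\Lambda$ gives
\[
(z'-z)\ln u(z)\le\Lambda(z')-\Lambda(z)\le(z'-z)\ln u(z') .
\]
Hence $\Lambda'(z)=\ln u(z)$, and the right side of \eqref{var} has the derivative \eqref{defH}. It tends to $0$ as $z\downarrow0$, because $z\ln z+\ln(1-z)\le\Lambda(z)\le0$ for $z<1$ (take $u=z$). So it equals $H(z)$.

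Finally, $f_N$ is convex by \eqref{dir} and H\"older's inequality. When differentiable convex functions converge pointwise on an open interval to a differentiable limit, they and their derivatives converge locally uniformly \cite[Theorems 10.8 and 25.7]{Roc}. We obtain, locally uniformly in $z>0$,
\begin{equation}\label{main}
\boxed{\ \frac{2}{N\beta}\ln\J\Big(\frac{N\beta}{2}z\Big)\to H(z),
\qquad
\frac{2}{N\beta}\frac{d}{dz}\ln\J\Big(\frac{N\beta}{2}z\Big)\to H'(z)\ }
\end{equation}

\paragraph{Remark:} The threshold $z_c$ plays no role in the proof of \eqref{var}. It enters only afterwards, as the value of $z$ at which the maximizer reaches the end of the interval.

\section{Extension to all $\beta>0$ and to complex arguments}\label{ext}

\subsection{The beta corner process}\label{corners}

For general $\beta$, the spherical integral is defined in \cite{MP} by replacing the spectra of the principal corners of $\mathbf{G}\operatorname{Diag}(\bm a)\mathbf{G}^*$ with the \emph{beta corner process} $\bm\lambda^{(N)}=\bm a,\ \bm\lambda^{(N-1)},\dots,\lambda^{(1)}$. The entries $\lambda_j$ of $\bm\lambda^{(N-1)}$ are the eigenvalues of the compression of $\operatorname{Diag}(\bm a)$ to the hyperplane orthogonal to $(\sqrt{D_i})_i$, that is,
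\begin{equation}\label{step}
\prod_{j=1}^{N-1}(t-\lambda_j)=\sum_{i=1}^ND_i\prod_{j\ne i}(t-a_j).
\end{equation}
For distinct $a_i$ their law is the Dixon--Anderson distribution \cite[Chapter 4]{For}. The step is repeated with independent Dirichlet vectors down to a single point $\lambda^{(1)}$, and
\[
\J(s):=\E\big(\lambda^{(1)}\big)^s .
\]
So we only have to check that $\lambda^{(1)}$ has the law of $Q$. This Dirichlet representation is known (see \cite{MP2,Zha}), and it follows quickly from \eqref{tilt}, which holds for any positive vector $\bm a$ and $0\le u<1/\max_ia_i$.

Take $F=(Y-uX)^{-\alpha}$ in \eqref{tilt}, with $0<\alpha<n$. The right side is $\E[Y^{-\alpha}e^{Y-Y\sum_ic_iD_i}]$. Integrating out $Y$ produces the factor $\Gamma(n-\alpha)/\Gamma(n)$ on both sides, and leaves
\begin{equation}\label{carlson}
P(u)\,\E(1-uQ)^{-\alpha}=\E\Big(\sum_ic_iD_i\Big)^{\alpha-n}.
\end{equation}
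This is the Euler transformation of Carlson's $R$-function \cite{Car}. Letting $\alpha\uparrow n$ gives the Markov--Krein identity
\begin{equation}\label{MK}
\E(1-uQ)^{-n}=1/P(u).
\end{equation}
We now argue by induction on $N$, the case $N=1$ being trivial. The induction hypothesis, \eqref{MK} in dimension $N-1$, and \eqref{step} at $t=1/u$ give
\[
\E\Big[(1-u\lambda^{(1)})^{-(n-\theta)}\,\Big|\,\bm\lambda^{(N-1)}\Big]
=\prod_{j=1}^{N-1}(1-u\lambda_j)^{-\theta}
=\frac1{P(u)}\Big(\sum_ic_iD_i\Big)^{-\theta}.
\]
By \eqref{carlson} with $\alpha=n-\theta$, the mean of the right side is $\E(1-uQ)^{-(n-\theta)}$. Expanding in $u$ shows that the bounded variables $\lambda^{(1)}$ and $Q$ have the same moments, hence the same law. Thus
\begin{equation}
\boxed{\ \J(s)=\E\,Q^s\ }\qquad(\text{for all }\beta>0).
\end{equation}
Section~\ref{real} now applies unchanged, and part (i) of the theorem is proved.

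\subsection{Small complex arguments}

Part (ii) will follow from (i) and Vitali's theorem once zeros are excluded. As in the additive case \cite{GM}, the point is that the factor left over after the change of measure does not vanish. Keep $\max_ia_i=1$, put $\sigma:=\theta\sum_ia_i\le n$, and fix a complex $s$ with $|s|<\sigma/30$. All powers are principal.

\paragraph{A complex change of measure.}
Let $\hat c:=\sum_ia_ic_i/\sum_ia_i$. For complex $|u|\le1/4$, the $c_i$ and $\hat c$ lie within $1/3$ of $1$. Since $\arcsin(1/3)<\pi/8$,
\begin{equation}\label{sector}
|c_i/\hat c|\le2,\qquad|\arg(c_i/\hat c)|<\pi/4 .
\end{equation}
With $F=X^s$, both sides of \eqref{tilt} are holomorphic in $|u|<1/4$, because the integrand on the right is dominated by a constant times $Y^{\re s}e^{Y/3}$. So \eqref{tilt} holds on this disc. On its boundary $|\sigma u\hat c|\ge\sigma/6>|s|$, so by Rouch\'e's theorem the disc contains a point $u$ with $\sigma u\hat c=s$. For this $u$, set
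\[
V:=\frac1{\sigma\hat c}\sum_ia_ic_ig_i,\qquad I(v):=v-1-\ln v=\int_0^1\frac{t(v-1)^2}{1+t(v-1)}\,dt .
\]
Then $\E V=1$ and $W(u)=sV$, and \eqref{tilt} becomes
\begin{equation}\label{ctilt}
P(u)\,\E X^s=(\sigma\hat c/e)^s\;\E e^{-sI(V)} .
\end{equation}

\paragraph{The remaining factor.}
Let $V_\pm:=\re V\pm\im V$. For either sign, \eqref{sector} and $\E V=1$ allow us to write $\sigma V_\pm/3=\sum_ip_ig_i$ with $0<p_i<1$ and $\theta\sum_ip_i=\sigma/3$. Bernoulli's inequality gives, for $t<1$,
\[
\E e^{t\sigma V_\pm/3}=\prod_i(1-tp_i)^{-\theta}\le(1-t)^{-\sigma/3}.
\]
For $x>0$, apply Markov's inequality with $t=1-1/v$ at each of the two positive roots $v$ of $I(v)=x$. This yields $\Pr(I(V_\pm)\ge x)\le2e^{-\sigma x/3}$. Moreover, for $0\le t\le1$,
\[
2|V-1|^2=(V_+-1)^2+(V_--1)^2,\qquad\sqrt2\,|1+t(V-1)|\ge1+t(V_\pm-1)>0 .
\]
The integral formula for $I$ thus gives $|I(V)|\le I(V_+)+I(V_-)$. Hence $\Pr(|I(V)|\ge x)\le4e^{-\sigma x/6}$, and
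\begin{equation}\label{near1}
\big|\E e^{-sI(V)}-1\big|\le\E e^{|s||I(V)|}-1\le\frac{4|s|}{\sigma/6-|s|}<1 .
\end{equation}
By \eqref{radial} and \eqref{ctilt}, it follows that $\J(s)\ne0$.

\paragraph{Passage to the limit.}
Let $r=|s|$. We have $Q\le1$, and $\Gamma(n)/\Gamma(n-r)\le n^r$ because $(\ln\Gamma)'(x)\le\ln x$. Using \eqref{radial}, \eqref{ctilt} and \eqref{near1} at the point $-r$, we find
\[
|\J(s)|\le\J(-r)\le2\Big(\frac43\Big)^n\Big(\frac{3en}{2\sigma}\Big)^r\le2\Big(\frac{2en}{\sigma}\Big)^n .
\]
Now $\sigma/n\to m_1>0$. So for large $N$, the function $f_N$ is holomorphic on $|z|<m_1/31$, with $f_N(0)=0$, and the $e^{f_N}$ are uniformly bounded there. By (i) they converge at the positive points of this disc. By Vitali's theorem they converge locally uniformly in the whole disc, and by the identity theorem the limit equals $\exp\int_0^z\ln\St(w)\,dw$ near $0$. Taking logarithmic derivatives gives, uniformly on a complex disc around $0$,
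\begin{equation}
\boxed{\ \frac{2}{N\beta}\frac{d}{dz}\ln\J\Big(\frac{N\beta}{2}z\Big)\to\ln\St(z)\ }\qquad(\text{for all }\beta>0).
\end{equation}
This proves part (ii).

\section{Consequences for symmetric polynomials}\label{sym}

Write $1/P(u)=\sum_{k\ge0}q_k(\bm a)u^k$. The coefficient $q_k$ is a constant multiple of the one-row Jack polynomial $\mathrm{j}^{(2/\beta)}_k$ \cite[Section VI.10]{Mac}. Expanding \eqref{MK} gives $q_k(\bm a)=\frac{\Gamma(n+k)}{k!\,\Gamma(n)}\J(k)$, so that $\J(k)=q_k(\bm a)/q_k(1,\dots,1)$. Since the convergence in \eqref{main} is locally uniform, we recover the following statement of \cite{MP}: under \eqref{hyp}, for all $\beta>0$ and $z\ge0$,
\begin{equation}
\lim_{N\to\infty}\frac1n\ln\frac{\mathrm{j}^{(2/\beta)}_{\lfloor nz\rfloor}(\bm a)}{\mathrm{j}^{(2/\beta)}_{\lfloor nz\rfloor}(1,\dots,1)}=H(z).
\end{equation}
For $\beta=2$, $q_k$ is the complete homogeneous symmetric polynomial $\mathrm{h}_k$. By homogeneity, \eqref{sandwich} then says that for every positive vector $\bm a$ and every $k\ge1$,
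\begin{equation}
\frac1{k(k+1)}\le\mathrm{h}_k(\bm a)\int_0^{1/\max_ia_i}u^{k-1}\prod_{i=1}^N(1-a_iu)\,du\le\frac1k ,
\end{equation}
with equality on the left when $N=1$.

\section*{Conclusion}

At every finite $N$ and every $s>0$, the rank one multiplicative spherical integral lies within a factor $1+2s/\beta$ of a ratio of two positive integrals over $[0,1]$, once the top eigenvalue is normalized to $1$. Under \eqref{hyp}, the Mergny--Potters formula at positive arguments therefore reduces to maximizing a function of one variable. We do not know whether a similar inequality holds in higher rank, where it might shorten the proof of Husson's theorem.

\end{document}
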